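# Two dimension barriers for bootstrapping the joint distribution of robust regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a regression M-estimate with $p$ parameters, $n$ observations, maximal leverage $\kappa$, and a bounded score $\psi$ with three bounded derivatives. Mammen (1989) showed that the residual bootstrap estimates its joint distribution consistently, in a truncated Mallows distance, if $\kappa n^{1/3}(\log n)^{2/3}\to0$ and $p^2/n\to0$. We show that the need for the second condition depends on the arithmetic of the error scores $\psi(\varepsilon_i)$. If they have a nondegenerate lattice distribution, the condition is necessary in the one-way layout, for the bootstrap and, in a local minimax sense, for every procedure. If they satisfy Cramér's condition, it can be dropped for every design. For balanced designs this raises the admissible dimension from $o(n^{1/2})$ to $o((n/\log n)^{2/3})$. For a suitable $\psi$, no procedure improves the exponent $2/3$ uniformly under Cramér's condition.

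*Key words and phrases.* M-estimators, bootstrap, increasing dimension, Mallows distance, lattice distributions, Cramér's condition, Brascamp–Lieb inequality.

## 1. Introduction

A growth condition in a limit theorem with increasing dimension can have three origins. It may come from the proof, from the procedure under study, or from a lack of information in the data. The distinction is delicate when a whole parameter vector is considered, because effects that are negligible in each coordinate can accumulate. This article examines the growth conditions for the bootstrap of a robust regression estimate. The decisive effect turns out to be the discreteness of the errors.

We consider the model

$$Y_i=X_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with a fixed design of rank $p$ and i.i.d. errors with distribution $F$. The M-estimate $\hat\beta$ solves $\sum X_i\psi(Y_i-X_i'\hat\beta)=0$. Put $\hat\theta=(\sum X_iX_i')^{1/2}(\hat\beta-\beta)$, and let $\kappa$ be the largest diagonal element of the hat matrix. Distributions on $\mathbb R^p$ are compared in the metric

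$$d_2(P,P')=\inf\big\{[E(\|U-U'\|^2\wedge1)]^{1/2}:\ U\sim P,\ U'\sim P'\big\}.\tag{1.2}$$

Consistency in this metric covers all 1-Lipschitz functions of $\hat\theta$ at once, including contrasts, maxima of contrasts and Scheffé's statistic $\|\hat\theta\|$.

Mammen (1989, Theorem 5) proves that the residual bootstrap is consistent for contrasts if $\kappa n^{1/3}(\log n)^{2/3}\to0$. For the whole vector he requires in addition

$$p^2/n\to0.\tag{1.3}$$

This condition goes back to the least squares theorem of Bickel and Freedman (1983), who also give examples in which the bootstrap fails when $p$ grows too fast. It arises from coupling residuals with errors: they differ by about $(p/n)^{1/2}$, and this difference is paid in each of $p$ coordinates. Later work at larger dimension mainly concerns contrasts, test statistics or other real functionals; see Mammen (1993), El Karoui and Purdom (2018), Lei, Bickel and El Karoui (2018) and Lin et al. (2024). Condition (1.3) is still the one quoted by Liang and Ma (2026).

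We prove three results under Mammen's assumptions on $\psi$. The first two also assume his leverage condition.

1. If $\psi(\varepsilon_i)$ is a nondegenerate lattice variable, (1.3) cannot be weakened in the one-way layout. The bootstrap fails, and every other procedure fails at $F$ or at a contiguous alternative (Theorem 1).
2. If $\psi(\varepsilon_i)$ satisfies Cramér's condition, (1.3) is superfluous for every design. The ordinary residual bootstrap is consistent, with no smoothing, no density and no error moments. A weaker condition, met by some three-point distributions, still gains a power of $n$ for balanced designs (Theorem 2).
3. The resulting exponent $2/3$ cannot be raised. For a suitable $\psi$ this holds for all procedures, in the minimax sense (Theorem 3).

That lattice structure matters is known in other settings. Singh (1981) found it for the bootstrap of a mean. For transport distances in the central limit theorem see Rio (2011), Bobkov (2018), Zhai (2018) and Bonis (2024). Closest to our setting, Bubeck and Ganguly (2018) bound the entropy of high-dimensional linear images of independent variables that have a spectral gap. These results do not give Theorem 2. The bootstrap distribution is discrete, the design is arbitrary, and the M-estimate has a quadratic term whose norm can tend to infinity.

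## 2. Results

We use the following assumptions. The design, $p$ and, unless stated otherwise, $F$ may depend on $n$.

**(2.1)** The fixed function $\psi$ is bounded and has three bounded derivatives. Moreover $\int\psi\,dF=0$ and $\int\psi'\,dF>d_0$ for a constant $d_0>0$.

**(2.2)** $\kappa n^{1/3}(\log n)^{2/3}\to0$.

Since $\psi$ need not be monotone, we follow Mammen in using the solution near the true parameter. Fix $\delta\in(0,1]$ with $8\delta\sup|\psi''|\le d_0$, and put $\tilde X_i=(\sum X_lX_l')^{-1/2}X_i$. For i.i.d. $\varepsilon_i$ with distribution $G$, let $P_G$ be the distribution of the solution $\theta$ of

$$\sum_i\tilde X_i\Big\{\psi(\varepsilon_i-\tilde X_i'\theta)-\int\psi\,dG\Big\}=0,\qquad \max_i|\tilde X_i'\theta|\le\delta.\tag{2.3}$$

Set $\theta=0$ if there is not exactly one solution. This event will always have probability tending to 0. Thus $\hat\theta\sim P_F$. The bootstrap estimate is $P_{F_n}$, where $F_n$ is the empirical distribution of the residuals $\hat\varepsilon_i=Y_i-X_i'\hat\beta$.

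An *estimator* $\hat P$ is any distribution on $\mathbb R^p$ that is a measurable function of the observations. The *one-way layout* has $p$ cells with $m=n/p$ observations each, and $\beta_j$ is the location of cell $j$. There $\kappa=1/m$ and $p^2/n=p/m$.

**THEOREM 1.** *Assume (2.1) and (2.2) in the one-way layout. Let $F$ be fixed, and let $\psi(\varepsilon_1)$ have a nondegenerate lattice distribution. If $\liminf p^2/n>0$, there is $c>0$ with the following properties.*

*(a) $d_2(P_{F_n},P_F)\ge c$ with probability tending to 1.*

*(b) For large $n$ there are $\beta^1$ and a distribution $F^1$ satisfying (2.1) such that every estimator has*

$$\Pr_{0,F}\{d_2(\hat P,P_F)\ge c\}+\Pr_{\beta^1,F^1}\{d_2(\hat P,P_{F^1})\ge c\}\ge\tfrac12 .$$

*Here $F^1$ arises from $F$ by a reweighting with factor $1+O(n^{-1/2})$ and a shift of order $n^{-1/2}$.*

The quadratic term of the M-estimate is as large as the lattice span, so one might expect it to wipe out the lattice. It never does so completely, because the characteristic function of a Gaussian quadratic form has no zeros.

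For the converse we assume that, for constants $c_0>0$ and $\nu\ge0$,

$$1-\big|Ee^{\mathrm i\omega\psi(\varepsilon_1)}\big|\ge c_0|\omega|^{-\nu}\qquad\text{for }|\omega|\ge1.\tag{2.4}$$

For fixed $F$ and $\nu=0$ this is Cramér's condition. It holds if $F$ has an absolutely continuous component that charges $\{\psi'\ne0\}$. For $\nu>0$ it is the weak Cramér condition of Angst and Poly (2017).

**THEOREM 2.** *Assume (2.1), (2.2) and (2.4). For any sequence of designs with*

$$p\,(\kappa\log n)^{(4+\nu)/(2+\nu)}\to0,\tag{2.5}$$

*$d_2(P_{F_n},P_F)\to0$ in probability. For $\nu=0$, condition (2.5) follows from (2.2).*

For balanced designs, meaning $\kappa=O(p/n)$, the conditions read $p=o((n/\log n)^{(4+\nu)/(6+2\nu)})$. The exponent exceeds $1/2$ for every $\nu$. For example, if $\psi(\varepsilon_1)$ takes exactly two values, Theorem 1 puts the barrier at $n^{1/2}$. If it takes three values $y$, $y+s$, $y+\sqrt2s$, then (2.4) holds with $\nu=2$, because $\sqrt2$ is badly approximable. The bootstrap then works for $p=o((n/\log n)^{3/5})$.

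The proof of Theorem 2 moves one distribution into the other along a path. The cost is governed by the conditional expectation of the displacement given the current position, which is much smaller than the displacement itself. The main step is a bound on such conditional expectations for arbitrary designs (Lemma 4). It combines two known devices. One is the tilted density formula for M-estimates [Field (1982)]; an approach through the joint density was suggested by Portnoy (1985). The other is the application of the Brascamp–Lieb inequality to a Fourier integral [Ball (1989), Rudelson and Vershynin (2015)].

**THEOREM 3.** *(a) Let $\psi$ be as in (2.1) with $\psi(x)=x$ on $[-3,3]$, and let $F$ be uniform on $[-1,1]$. For any designs with $\kappa\log n\to0$, convergence of $d_2(P_{F_n},P_F)$ to 0 in probability implies $p^3/n^2\to0$.*

*(b) There is an odd, strictly increasing $\psi$ with the following property. Consider one-way layouts with $m/\log n\to\infty$ and $p^3/(n^2\log^7n)\to\infty$. For large $n$ there are distributions $F^+$ and $F^-$, satisfying (2.1) and (2.4) with $\nu=0$ and fixed $d_0,c_0$, such that all estimators have*

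$$\liminf_{n\to\infty}\ \max_\pm\ \sup_\beta\ \Pr_{\beta,F^\pm}\{d_2(\hat P,P_{F^\pm})\ge\tfrac13\}\ge\tfrac12 .$$

Part (a) is a consequence of the familiar shrinkage of the residual variance. Part (b) shows that the exponent $1/3$ in (2.2) cannot be lowered by any method under (2.1). Its proof uses a single contrast. The exponent agrees with the threshold of Koltchinskii and Zhilova (2021) for functionals with three derivatives in Gaussian shift models.

We do not determine the exact threshold for errors that are neither lattice nor of Cramér type, or the exact power of the logarithm at $n^{2/3}$. Simultaneous estimation of scale is not treated.

## 3. Proofs

We normalize so that $\sum X_iX_i'=I_p$, and write

$$H_{ij}=X_i'X_j,\qquad h_i=H_{ii},\qquad|\theta|_\infty=\max_i|X_i'\theta|,\qquad L=\log n .$$

We constantly use

$$\Big\|\sum X_ic_i\Big\|^2\le\sum c_i^2,\qquad\sum_jH_{ij}^2=h_i,\qquad\sum h_i=p,\qquad|\theta|_\infty\le\sqrt\kappa\,\|\theta\|.$$

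The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $\|\cdot\|_k$ is the $L^k$ norm.

Until the proof of Theorem 3 we assume (2.1) and (2.2). Since $p\le\kappa n$,

$$\kappa^2pL^2\to0,\qquad\kappa L^k\to0\ \text{ for every }k.\tag{3.1}$$

We may also assume $\kappa\ge cn^{-1/2}$. In Theorem 1 this is a hypothesis. In Theorem 2, $\kappa$ serves only as an upper bound for the $h_i$. If $\kappa<n^{-1/2}$, then $p\le n^{1/2}$, and replacing $\kappa$ by $n^{-1/2}$ preserves (2.2) and (2.5).

Three known facts are needed.

**(A)** Let $\Gamma$ be a $C^1$ map whose Jacobian is symmetric and at least $I/2$ on a convex set. If the set contains the closed ball of radius $2\|\Gamma(\theta_1)\|$ about $\theta_1$, then $\Gamma$ has exactly one zero in the set, and it lies in that ball. This follows from Brouwer's theorem.

**(B)** [Ambrosio, Gigli and Savaré (2008), Theorem 8.3.1.] Let $(\mu_s)_{0\le s\le1}$ be a weakly continuous path of distributions with finite second moments, and let $\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$. Then the quadratic Wasserstein distance between $\mu_0$ and $\mu_1$, and hence $d_2(\mu_0,\mu_1)$, is at most $\int_0^1\|v_s\|_{L^2(\mu_s)}ds$. If $\mu_s$ is the distribution of a bounded random $C^1$ path $T_s$ with bounded derivative, one may take $v_s(T_s)=E(\dot T_s\mid T_s)$.

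**(C)** [Brascamp–Lieb inequality in the form of Ball (1989).] For measurable $f_i\ge0$,

$$\int_{\mathbb R^p}\prod_if_i(X_i't)\,dt\le\prod_i\Big(\int_{\mathbb R}f_i(\sqrt{h_i}\,y)^{1/h_i}dy\Big)^{h_i}.$$

The products run over $h_i>0$. In our applications the other indices contribute the factor 1.

For i.i.d. centered pairs $(\xi_i,\eta_i)$, bounded by a constant, put $v=E\xi^2$ and

$$S=S[\xi]=\sum X_i\xi_i,\quad B=\sum\eta_iX_iX_i',\quad Q(\theta)=\sum X_i(X_i'\theta)^2,\quad\bar X=\sum h_iX_i .$$

Then $EQ(S)=v\bar X$, $E(BS)=E(\xi\eta)\bar X$ and $\|\bar X\|^2\le\kappa p$.

**LEMMA 1.** *Let $U$ be a linear combination, with bounded coefficients, of $BS-E(BS)$ and $Q(S)-EQ(S)$. Then $\|X_i'S\|_6\le C\sqrt{h_i}$ and $\|X_i'U\|_6\le C\sqrt{\kappa h_i}$. With probability tending to 1,*

$$|S|_\infty+\|B\|\le C\sqrt{\kappa L},\qquad|U|_\infty\le\sqrt\kappa,\qquad\|U\|^2\le\kappa pL.\tag{3.2}$$

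PROOF. Apply Burkholder's inequality once or twice. It shows that a centered linear or bilinear form in our variables has $L^6$ norm at most $C$ times the Euclidean norm of its coefficients. The squared norm of the coefficients is $h_i$ for $X_i'S$, and $\sum_{j,k}H_{ij}^2H_{jk}^2\le\kappa h_i$ for $X_i'BS$. For $X_i'Q(S)$ it is $\sum_{j,k}H_{ij}H_{ik}H_{jk}^2\le\kappa h_i$, because the matrix $(H_{jk}^2)$ has row sums at most $\kappa$.

Hence $E\|U\|^2\le C\kappa p$ and $\Pr(|U|_\infty>\sqrt\kappa)\le C\sum h_i^3\to0$. The bound on $|S|_\infty$ follows from Hoeffding's inequality. Its matrix version [Tropp (2012), Theorem 1.3] gives $\Pr(\|B\|>x)\le2p\,e^{-cx^2/\kappa}$, since $\sum h_iX_iX_i'\le\kappa I$. □

The next lemma is a variant of Mammen's expansion. We prove it because we need it uniformly in the error distribution. For $\varepsilon_i\sim G$ with $d=\int\psi'dG\ge d_0/2$, define

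$$\Psi_i(x)=\frac{\psi(\varepsilon_i-x)-\int\psi\,dG}{d},\qquad\xi_i=\Psi_i(0),\qquad\eta_i=\frac{\psi'(\varepsilon_i)}d-1,$$

$$\lambda(x)=E\Psi_i(x),\qquad q=\frac{E\psi''(\varepsilon_i)}{2d},\qquad b=qv-E\xi\eta .$$

By the choice of $\delta$, $|\Psi_i'(x)-\Psi_i'(0)|\le1/4$ for $|x|\le\delta$. By (A) and (3.1), for large $n$ the equation

$$\sum X_i\lambda(X_i'a)+b\bar X=0\tag{3.3}$$

has a unique solution with $|a|_\infty\le\delta$, and $\|a\|\le C\sqrt{\kappa p}$.

**LEMMA 2.** *Uniformly in such $G$, (2.3) has a unique solution $\theta$ with probability tending to 1, and*

$$\|\theta-(a+S+U)\|=O_P(\kappa\sqrt{pL}),\qquad U=qQ(S)-BS-b\bar X .$$

*In particular $\|\theta-S\|=O_P(\sqrt{\kappa p})$ and $|\theta|_\infty=o_P(1)$.*

PROOF. Put $s_i=X_i'a$, $u_i=X_i'S$, $y_i=X_i'(S+U)$ and $\chi_i=\psi''(\varepsilon_i)/(2d)-q$. Taylor's formula gives

$$\Psi_i(s_i+y_i)=\Psi_i(s_i)-(1+\eta_i)y_i+(q+\chi_i)u_i^2+R_i,$$

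$$|R_i|\le C\{|s_i|(|y_i|+y_i^2)+|y_i|^3+|y_i^2-u_i^2|\}.$$

Lemma 1 and $\sum s_i^2\le C\kappa p$ yield $\sum ER_i^2\le C\kappa^2p$. The variables $\Psi_i(s_i)-\lambda(s_i)-\xi_i$ are independent, centered and bounded by $C|s_i|$. So their sum with weights $X_i$ also has mean square at most $C\kappa^2p$. By (3.3) and the definition of $U$,

$$\sum X_i\Psi_i(s_i+y_i)=-BU+\sum X_i\chi_iu_i^2+O_P(\kappa\sqrt p).\tag{3.4}$$

Here $\|BU\|=O_P(\kappa\sqrt{pL})$. In the second term, replacing $u_i$ by $u_i^0=u_i-h_i\xi_i$ causes an error of mean square at most $C\sum h_i^3$. For $j\ne i$ put $\Delta_{ij}=(u_i^0)^2-(u_i^0-H_{ij}\xi_j)^2$, so that $\|\Delta_{ij}\|_2\le C\sqrt\kappa|H_{ij}|$. Since the $\chi_i$ are independent and centered,

$$E\chi_i\chi_j(u_i^0)^2(u_j^0)^2=E\chi_i\chi_j\Delta_{ij}\Delta_{ji}.$$

Therefore

$$E\Big\|\sum X_i\chi_i(u_i^0)^2\Big\|^2\le C\sum h_i^3+C\kappa\sum_{i,j}|H_{ij}|^3\le C\kappa^2p .$$

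Thus (3.4) is $O_P(\kappa\sqrt{pL})$. If $\|B\|\le1/4$, the Jacobian of $-\sum X_i\Psi_i(X_i'\theta)$ is at least $I/2$ on $\{|\theta|_\infty\le\delta\}$. Since $|a+S+U|_\infty=o_P(1)$, (A) applies. □

**LEMMA 3.** *If $f$ is bounded with two bounded derivatives, then $\int f\,d(F_n-F)=O_P(\kappa)$. If $f$ is bounded and Lipschitz, the order is $O_P(\sqrt\kappa)$. The latter bound holds uniformly for $f=\psi'(\cdot-x)$, $|x|\le1$.*

PROOF. Let $\hat F_n$ be the empirical distribution of the errors. Then $\int f\,d(\hat F_n-F)=O_P(n^{-1/2})$. This is uniform for $f=\psi'(\cdot-x)$, as one sees by writing $\psi'(\cdot-x)=\psi'-\int_0^x\psi''(\cdot-s)ds$.

Next, $n^{-1}\sum(X_i'\hat\theta)^2=\|\hat\theta\|^2/n=O_P(\kappa)$. This proves the Lipschitz case and bounds the Taylor remainder in the smooth case. For the linear term, $\sum X_if'(\varepsilon_i)$ is within $O_P(\sqrt p)$ of $Ef'(\varepsilon_1)\sum X_i$. Since $\|\sum X_i\|\le\sqrt n$, Lemma 2 gives $\sum X_i'\hat\theta=O_P(\sqrt n(1+\sqrt{\kappa p}))$. So $n^{-1}\sum f'(\varepsilon_i)X_i'\hat\theta=O_P(\kappa)$. □

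Below, unstarred quantities refer to $G=F$. Starred quantities refer to $G=F_n$, conditionally on the data.

### PROOF OF THEOREM 1

By Lemma 2 we may solve (2.3) separately in each cell, and so treat the coordinates $\theta_j$ as i.i.d. In the first cell put $Z_1=m^{-1/2}\sum_{i\le m}\xi_i$ and $Z_2=m^{-1/2}\sum_{i\le m}\eta_i$. By (A), $\theta_1=O_P(1)$. Taylor expansion of its equation gives, uniformly in $G$,

$$\sqrt m\,\theta_1=\sum_{i\le m}\xi_i-Z_1Z_2+qZ_1^2+o_P(1).\tag{3.5}$$

Choose $\omega>0$ such that $e^{\mathrm i\omega\xi_i}$ is almost surely constant under $F$. Define

$$\Lambda(\theta)=\frac1p\sum_{j=1}^pe^{\mathrm i\omega\sqrt m\,\theta_j},\qquad\tau_n=Ee^{\mathrm i\omega\sqrt m\,\hat\theta_1}.$$

Then

$$|\Lambda(\theta)-\Lambda(\bar\theta)|\le\omega\sqrt{m/p}\;\|\theta-\bar\theta\|,\qquad\Lambda(\hat\theta)=\tau_n+O_P(p^{-1/2}).\tag{3.6}$$

Let $(N_1,N_2)$ be the centered Gaussian limit of $(Z_1,Z_2)$. By (3.5),

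$$|\tau_n|\to\tau=\big|E\exp\{\mathrm i\omega(qN_1^2-N_1N_2)\}\big|.$$

Diagonalizing the quadratic form gives $\tau=\prod_{k=1}^2(1+4\omega^2l_k^2)^{-1/4}$ with real $l_1,l_2$. So $\tau>0$.

*Proof of (a).* In the one-way layout $\int\psi\,dF_n=0$ with probability tending to 1. Let $J_1,\dots,J_m$ be the indices resampled for the first cell, and put $\zeta_i=\{\psi(\hat\varepsilon_i)-\psi(\varepsilon_i)\}/d$. Lemma 3 gives $d^*-d=O_P(1/m)$. Hence (3.5) becomes

$$\sqrt m\,\theta_1^*=\sum_k\xi_{J_k}+\sum_k\zeta_{J_k}-Z_1^*Z_2^*+qZ_1^{*2}+o_P(1).\tag{3.7}$$

For $i$ in cell $j$ we have $\sqrt m\,\zeta_i=-(1+\eta_i+o_P(1))\hat\theta_j$, uniformly in $i$ and $j$, and $\max|\zeta_i|=o_P(1)$. By Lemma 2, $p^{-1}\sum\hat\theta_j\to0$ and $p^{-1}\sum\hat\theta_j^2\to v$ in probability. By Hoeffding's inequality, the cell averages of a fixed bounded function of the errors converge uniformly to its mean. Thus, for $J$ uniform on $\{1,\dots,n\}$ and bounded $f$,

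$$mE^*\zeta_J^2\to s^2=vE(1+\eta_1)^2>0,\qquad\sqrt m\,E^*\zeta_Jf(\varepsilon_J)\to0$$

in probability. By Lindeberg's theorem, $(Z_1^*,Z_2^*,\sum_k(\zeta_{J_k}-E^*\zeta_J))$ converges conditionally to $(N_1,N_2,sN_3)$, with $N_3$ standard normal and independent of $(N_1,N_2)$.

In (3.7) the first sum and the mean of the second affect only the phase of $\tau_n^*=E^*e^{\mathrm i\omega\sqrt m\theta_1^*}$. So $|\tau_n^*|\to\tau e^{-\omega^2s^2/2}<\tau$. Consequently $|\Lambda(\hat\theta)|$ and $|\Lambda(\theta^*)|$ have different constant limits. By (3.6), any coupling of $P_F$ and $P_{F_n}$ keeps the two vectors at distance at least $c\sqrt{p/m}$ with probability tending to 1. This proves (a).

*Proof of (b).* Put $\alpha=c_1n^{-1/2}$ and $dF_\alpha=(1+\alpha\psi/d)\,dF$, with $c_1$ a small constant. The equation $\int\psi(x-t)\,dF_\alpha(x)=0$ has a solution $t=\alpha v(1+o(1))$. Let $F^1$ be $F_\alpha$ shifted by $-t$, and let all cell locations in $\beta^1$ equal $t$.

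Under $(\beta^1,F^1)$ the observations are i.i.d. with distribution $F_\alpha$. Their $\chi^2$ divergence from the model $(0,F)$ is $(1+\alpha^2v)^n-1\le1$. So the second model is contiguous to the first, and their total variation distance is at most $1/2$.

Let $\hat\theta$ be the solution defined under the first model, viewed as a function of the data. By contiguity and Lemma 2, the solution under the second model is $\hat\theta^1=\hat\theta-\sqrt m\,t(1,\dots,1)'$ with probability tending to 1. By contiguity and (3.6),

$$\Lambda(\hat\theta^1)=e^{-\mathrm i\omega mt}\tau_n+O_P(p^{-1/2}).$$

Now $\omega mt\sim\omega c_1v\sqrt{m/p}$. This is at most 1 for small $c_1$, and it is of larger order than $p^{-1/2}$. In any coupling of $P_F$ and $P_{F^1}$, the values of $\Lambda$ therefore differ by at least $\tau\omega mt/3$ with probability tending to 1. By (3.6) the vectors then differ by at least $\tau c_1v/4$.

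Hence $d_2(P_F,P_{F^1})\ge2c$ for some $c>0$ and all large $n$. The events $\{d_2(\hat P,P_F)<c\}$ and $\{d_2(\hat P,P_{F^1})<c\}$ are disjoint, and the total variation bound gives (b). □

### PROOF OF THEOREM 2

For a real random variable $\xi$ put

$$D_\xi(\omega)=\min_\alpha\|e^{\mathrm i\omega\xi}-e^{\mathrm i\alpha}\|_2=\big(2-2|Ee^{\mathrm i\omega\xi}|\big)^{1/2}.$$

The first expression shows that, for positive integers $k$,

$$|D_\xi(\omega)-D_{\bar\xi}(\omega)|\le|\omega|\,\|\xi-\bar\xi\|_2,\qquad D_\xi(k\omega)\le kD_\xi(\omega).\tag{3.8}$$

It also shows that if one distribution dominates $c$ times another, its function $D$ is at least $\sqrt c$ times that of the other.

Call a centered variable $\xi$ *regular* if, for a constant $M\ge1$, $|\xi|\le M$ and

$$D_\xi(\omega)\ge M^{-1}|\omega|^{-\nu/2}\qquad\text{for }1\le|\omega|\le(\kappa L)^{-1/(2+\nu)}.$$

Then $v\ge M^{-2}$. By (2.4) and (3.8), $\psi(\varepsilon_1)/d$ is regular. In the stated range, $|\omega|\sqrt{\kappa L}\le|\omega|^{-\nu/2}$. So (3.8) gives:

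**(3.9)** A bounded centered variable within $L^2$ distance $o(\sqrt{\kappa L})$ of a regular variable is regular for large $n$.

**Step 1: Conditional expectations.** Given $M$, put

$$\Omega=\frac{(\kappa L)^{-1/(2+\nu)}}{2M^3},\qquad\sigma^2=\frac{4\kappa L}{\Omega^2},\qquad\mathcal D=\{\theta:|\theta|_\infty\le M\sqrt{\kappa L}\}.$$

Let $w\sim N(0,\sigma^2I_p)$ be independent of the summands considered below, and let $\varphi_\sigma$ be its density. Condition (2.5) says that $E\|w\|^2=\sigma^2p\to0$. Also $n^{-2}\le\sigma^2\le\kappa$ for large $n$.

**LEMMA 4.** *Let $(\xi_i,\eta_i,g_i)$ be i.i.d., centered and bounded by $M$, with $\xi$ regular with constant $M$. Let $|\mu|\le M$ and $\gamma=E(g\xi)/v$. Suppose that a random vector $T$ satisfies*

$$T\in\mathcal D,\qquad T+BT-\mu Q(T)=S+w$$

*on an event $\mathcal E\subset\{\|B\|\le1/4\}$ of probability at least $1/2$. Write $E_{\mathcal E}$ for expectation given $\mathcal E$, and put $e_i=E_{\mathcal E}(g_i\mid T)-\gamma X_i'T$. Then, for large $n$,*

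$$\sum_iE_{\mathcal E}\,e_i^2\le C(\kappa p+1),$$

*where $C$ depends only on $M$ and $\nu$.*

PROOF. Write $x_i=X_i'\theta$. For measurable functions $\ell_i=\ell_i(\theta)$, bounded by a sufficiently small constant, put

$$\Xi(\theta)=\sum_i\{\ell_i(g_i-\gamma x_i)-K\ell_i^2\}.$$

We show that, for a sufficiently large constant $K$,

$$E\big[e^{\Xi(T)}1_{\mathcal E}\big]\le e^{C\kappa p}.\tag{3.10}$$

Jensen's inequality then gives $E_{\mathcal E}\Xi(T)\le C\kappa p+\log2$. The $e_i$ are bounded functions of $T$. So we may take $\ell_i=ce_i$ with a small $c\le1/(2K)$, and the lemma follows.

*Change of variables.* Put $\zeta_i=\xi_i-x_i\eta_i$ and $\Gamma(\theta)=\theta-\mu Q(\theta)-\sum X_i\zeta_i$, so that $\Gamma(T)=w$ on $\mathcal E$. The Jacobian of $\Gamma$ is $I+\sum(\eta_i-2\mu x_i)X_iX_i'$. If $\|B\|\le1/4$, it is positive definite on $\mathcal D$. Then $\Gamma$ is injective on $\mathcal D$, and its Jacobian determinant is at most $\exp\sum h_i(\eta_i-2\mu x_i)$. Integrating first over $w$, we get

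$$E\big[e^{\Xi(T)}1_{\mathcal E}\big]\le\int_{\mathcal D}I(\theta)\,d\theta,\qquad I(\theta)=E\Big[\varphi_\sigma(\Gamma(\theta))\,e^{\Xi(\theta)+\sum h_i(\eta_i-2\mu x_i)}\Big].$$

*Tilting.* Fix $\theta\in\mathcal D$. Use the identity

$$\varphi_\sigma(y)=\varphi_\sigma(y-\sigma^2z)\exp(-z'y+\sigma^2\|z\|^2/2)$$

with $z=\theta/v$. Put $A_i=x_i\zeta_i/v+\ell_ig_i+h_i\eta_i$. These variables are centered, and $|A_i|\le1$. Let $\tilde E$ refer to the product measure with densities $e^{A_i}/Ee^{A_i}$. Then

$$\begin{aligned}I(\theta)={}&\tilde E\varphi_\sigma\big(\Gamma(\theta)-\sigma^2z\big)\\&\times\exp\sum_i\Big\{\log Ee^{A_i}-\frac{x_i^2}v+\frac{\mu x_i^3}v+\frac{\sigma^2x_i^2}{2v^2}-2\mu h_ix_i-\gamma\ell_ix_i-K\ell_i^2\Big\}.\end{aligned}\tag{3.11}$$

We have $A_i=x_i\xi_i/v+O(x_i^2+|\ell_i|+h_i)$ and $\log Ee^A=EA^2/2+EA^3/6+O(\sup|A|^4)$. Hence

$$\log Ee^{A_i}=\frac{x_i^2}{2v}+\gamma\ell_ix_i+k_1x_i^3+k_2h_ix_i+O(x_i^4+\ell_i^2+h_i^2).\tag{3.12}$$

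Here and below $k_1,k_2,\dots$ are bounded real numbers that depend on neither $i$ nor $\theta$. Likewise the tilted variance of $\zeta_i$ is

$$\tilde v_i=v+k_3x_i+O(x_i^2+|\ell_i|+h_i)\ge v/2.\tag{3.13}$$

*First use of (C).* Let $\phi_i$ be the tilted characteristic function of $\zeta_i$. Fourier inversion, $\|t\|^2=\sum(X_i't)^2$ and (C) give

$$\tilde E\varphi_\sigma\big(\Gamma(\theta)-\sigma^2z\big)\le(2\pi)^{-p}\int e^{-\sigma^2\|t\|^2/2}\prod_i|\phi_i(X_i't)|\,dt\le\prod_iI_i^{h_i},$$

$$I_i=\frac1{2\pi}\int|\phi_i(\sqrt{h_i}\,y)|^{1/h_i}e^{-\sigma^2y^2/2}dy.$$

Split the integral according to $\omega=\sqrt{h_i}\,y$, with $\omega_0$ a small constant.

- For $|\omega|\le\omega_0$ we have $|\phi_i(\omega)|^2\le1-\tilde v_i\omega^2+C\omega^4$. This range contributes at most $(2\pi\tilde v_i)^{-1/2}(1+Ch_i)$.
- For $1\le|\omega|\le\Omega$, (3.8) and $\|x_i\eta_i\|_2\le M^2\sqrt{\kappa L}$ give $D_{\zeta_i}(\omega)\ge|\omega|^{-\nu/2}/(2M)$. The tilting density is at least $e^{-2}$. Using the second part of (3.8) for $|\omega|<1$, we get $|\phi_i(\omega)|\le\exp(-c\Omega^{-\nu})$ on $\omega_0\le|\omega|\le\Omega$. Since $\Omega\le h_i^{-1/(2+\nu)}$, this range contributes at most $h_i^{-1}\exp(-ch_i^{-2/(2+\nu)})\le Ch_i$.
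- The range $|\omega|>\Omega$ contributes at most $\sigma^{-1}\exp\{-\sigma^2\Omega^2/(2\kappa)\}\le1/n\le\kappa$.

So $I_i\le(2\pi\tilde v_i)^{-1/2}(1+C\kappa)$. Insert this, (3.12) and (3.13) into (3.11). The terms $\gamma\ell_ix_i$ cancel, and the terms of order $\ell_i^2$ are absorbed by $K$. We obtain

$$I(\theta)\le e^{C\kappa p}(2\pi v)^{-p/2}\prod_i\exp\Big\{-\frac{x_i^2}{2v}+k_4x_i^3+k_5h_ix_i+C(\kappa x_i^2+x_i^4)\Big\}.\tag{3.14}$$

*Second use of (C).* The integral over $\mathcal D$ of the product in (3.14) is at most

$$\prod_i\Big(\int_{\sqrt{h_i}|y|\le M\sqrt{\kappa L}}e^{-y^2/(2v)+r_i(y)}dy\Big)^{h_i},\qquad r_i(y)=\sqrt{h_i}(k_4y^3+k_5y)+C(\kappa y^2+h_iy^4).$$

On the range of integration, $|r_i(y)|\le1+y^2/(4v)$ for large $n$. Use $e^r\le1+r+r^2e^{|r|}$. The odd part of $r_i$ integrates to zero, so each integral is at most $\sqrt{2\pi v}(1+C\kappa)$. Since $\sum h_i=p$, this proves (3.10). □

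**Step 2: Removal of the random matrix.** The next lemma allows us to regard the M-estimate, in distribution, as a function of $S$ alone. We write $d_2$ of two random vectors for the distance between their distributions.

**LEMMA 5.** *Let $\xi$ be regular, $\rho=E(\xi\eta)/v$ and $V(\theta)=\rho Q(\theta)-B\theta$. Then $d_2(S+V(S),S)\to0$.*

PROOF. Since $EV(S)=0$, Lemma 1 applies with $U=V(S)$. Take $M$ large. Let $\mathcal E$ be the event that (3.2) holds and $\|w\|\le(\sigma^2p)^{1/4}$. Its probability tends to 1. The following bounds hold on $\mathcal E$, uniformly in $s\in[0,1]$.

On $\mathcal D$ the Jacobian of $V$ has norm at most $C\sqrt{\kappa L}$. So the map $\theta\mapsto\theta-sV(\theta)-S-w$ has norm at most $C\kappa\sqrt p\,L+\|w\|=o(1)$ at $S+sV(S)$. By (A) it has a unique zero $T_s\in\mathcal D$, and $\|T_s-S-sV(S)\|=o(1)$. It follows that $\|V(T_s)\|\le2\sqrt{\kappa pL}+1$. By the implicit function theorem,

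$$\dot T_s=\{I-s\nabla V(T_s)\}^{-1}V(T_s)=V(T_s)+o(1).$$

Apply Lemma 4 to $T_s$, with $s\eta$ in place of $\eta$, $\mu=s\rho$ and $g=\eta$. Then $\gamma=\rho$ and

$$E_{\mathcal E}\{V(T_s)\mid T_s\}=-\sum X_i(X_i'T_s)e_i .$$

The mean square of this vector is at most $M^2\kappa L\cdot C(\kappa p+1)\to0$. By (B), applied conditionally on $\mathcal E$, the distance between the distributions of $T_0$ and $T_1$ tends to 0. □

**Step 3: The linear term.** Two comparisons are needed. The first treats small changes of all summands.

**LEMMA 6.** *Let $\xi$ be regular. Let $\zeta$ be a centered variable on the same space, with $|\zeta|\le\sqrt\kappa L$, $E\zeta^2=o(\kappa L)$ and $E\xi\zeta=O(\kappa L)$. Then $d_2(S[\xi],S[\xi+\zeta])\to0$.*

PROOF. By (3.9), $\xi^s=\xi+s\zeta$ is regular, uniformly in $s\in[0,1]$. Put $T_s=S[\xi^s]+w$, and take $M$ large. Let $\mathcal E$ be the event that $T_0,T_1\in\mathcal D$, so that all $T_s\in\mathcal D$ on $\mathcal E$. Its probability tends to 1, by Lemma 1 and $\|w\|=o_P(1)$.

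Apply Lemma 4 with $\eta=0$, $\mu=0$ and $g=\zeta/(\sqrt\kappa L)$. This gives

$$E_{\mathcal E}(\dot T_s\mid T_s)=\frac{E\zeta\xi^s}{E(\xi^s)^2}\,T_s+\sqrt\kappa L\sum X_ie_i .$$

The mean square is at most $C\kappa^2L^2p+C\kappa L^2(\kappa p+1)\to0$. Now use (B). □

Let $Z\sim N(0,I_p)$ be independent of the summands, and put $t=\kappa\sqrt L$. For regular $\xi$,

$$d_2\big(S[\xi],S[\xi]+\sqrt t\,Z\big)\to0.\tag{3.15}$$

To see this, write $Z=\sum X_iN_i$ with i.i.d. standard normal $N_i$. With probability tending to 1 all $|N_i|\le2\sqrt L$. So Lemma 6 applies with $\zeta=\sqrt t\,N1\{|N|\le2\sqrt L\}$.

The second comparison treats rare large changes, such as those between a distribution with disconnected support and its empirical version. Let $W_1$ denote the $L^1$ distance between distribution functions.

**LEMMA 7.** *If $\xi$ and $\bar\xi$ are centered and bounded by $M$, and $t\ge\kappa$, then*

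$$d_2^2\big(S[\xi]+\sqrt t\,Z,\ S[\bar\xi]+\sqrt t\,Z\big)\le C\,W_1(\xi,\bar\xi)^2\,p/t .$$

PROOF. Let the summands have the mixture distribution with weights $1-s$ and $s$. Let $f_s$ be the density of $S+\sqrt tZ$, and let $f_{s,i}$ be the density with the $i$th summand omitted. Let $\Delta$ be the distribution function of $\xi$ minus that of $\bar\xi$. The means agree, so $\int\Delta=0$. Differentiating in $s$ and integrating by parts gives

$$\partial_sf_s+\operatorname{div}\Big(f_s\sum X_im_i\Big)=0,\qquad m_i(x)=\int_{-M}^M\Big\{\frac{f_{s,i}(x-X_iy)}{f_s(x)}-1\Big\}\Delta(y)\,dy .$$

The squared $L^2(f_s)$ norm of the expression in braces is a $\chi^2$ divergence between two normal mixtures. Their corresponding components have covariance $tI$ and means at distance at most $2M\sqrt{h_i}$. By joint convexity the divergence is at most $e^{4M^2h_i/t}-1\le Ch_i/t$. Minkowski's inequality gives $\sum\int m_i^2f_s\le CW_1^2p/t$. Now use (B). □

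**Step 4: Conclusion.** The lemmas hold for every sequence of distributions that satisfies their hypotheses. So they may be applied conditionally on the data, on events where the $O_P$ bounds below hold with a fixed large constant. We first prove

$$d_2(S[\xi],S[\xi^*])\to0\quad\text{in probability}.\tag{3.16}$$

Let $J$ be uniform on $\{1,\dots,n\}$, and let $S$ be computed from the actual errors. Let $\xi^0$, $\zeta$ and $\xi^*$ be the conditionally centered versions of

$$\frac{\psi(\varepsilon_J)}d,\qquad\frac{\psi(\varepsilon_J-X_J'S)-\psi(\varepsilon_J)}d,\qquad\frac{\psi(\hat\varepsilon_J)}{d^*}.$$

Since $\psi$ is bounded, $W_1(\xi,\xi^0)=O_P(n^{-1/2})$. So $\xi$ and $\xi^0$ can be coupled at $L^2$ distance $O_P(n^{-1/4})=O_P(\sqrt\kappa)$, and $\xi^0$ is regular by (3.9). With $t=\kappa\sqrt L$, the bound in Lemma 7 is $O_P(L^{-1/2})$. Together with (3.15) for $\xi$ and $\xi^0$, this gives $d_2(S[\xi],S[\xi^0])\to0$.

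By Lemmas 1–3, $\sup|\zeta|=O_P(\sqrt{\kappa L})$, $E^*\zeta^2\le C\|S\|^2/n=O_P(\kappa)$, and

$$\|\xi^*-\xi^0-\zeta\|_2\le C\big(|d^*-d|+n^{-1/2}\|\hat\theta-S\|\big)=O_P(\kappa).\tag{3.17}$$

In particular $\xi^*$ is regular. By Lemma 3, both $\xi^*$ and $\xi^0$ have variance $v+O_P(\kappa)$. Expanding $E^*(\xi^0+\zeta)^2$ now gives $E^*\xi^0\zeta=O_P(\kappa)$. So Lemma 6 yields $d_2(S[\xi^0],S[\xi^0+\zeta])\to0$. By (3.17), passing from $\xi^0+\zeta$ to $\xi^*$ costs $O_P(\kappa\sqrt p)$. This proves (3.16).

To return to the M-estimate, put $Q_1(z)=\sum X_i\min\{(X_i'z)^2,1\}$. This map has Lipschitz constant at most 2. For $G=F$ or $F_n$ define

$$\Phi_G(z)=a+z+(q-\rho)\{Q_1(z)-v\bar X\},$$

with the constants belonging to $G$. In Lemma 2 we have $U=V(S)+(q-\rho)\{Q(S)-v\bar X\}$. By (3.2), $\|Q_1(S+V(S))-Q(S)\|=o_P(1)$. So the solution of (2.3) is $\Phi_G(S+V(S))+o_P(1)$. The Lipschitz constant of $\Phi_G$ is bounded, and Lemma 5 gives

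$$d_2\big(P_G,\ \mathcal L(\Phi_G(S))\big)\to0\qquad\text{for }G=F,\ F_n.\tag{3.18}$$

It remains to compare the two maps. By Lemma 3, the differences $q^*-q$, $\rho^*-\rho$, $v^*-v$, $b^*-b$ and $\sup_{|x|\le1}|\lambda^{*\prime}(x)-\lambda'(x)|$ are $O_P(\sqrt\kappa)$. Subtract the two equations (3.3), and use $-\lambda'\ge1/2$ on $[-\delta,\delta]$. This gives

$$\|a^*-a\|\le O_P(\sqrt\kappa)(\|a^*\|+\|\bar X\|)=O_P(\kappa\sqrt p).$$

Also $E^*\|Q_1(S^*)\|^2\le\sum E^*(X_i'S^*)^4\le C\kappa p$. Hence $\|\Phi_{F_n}(S^*)-\Phi_F(S^*)\|=O_P(\kappa\sqrt p)=o_P(1)$. Together with (3.16) and (3.18), this proves the theorem. □

### PROOF OF THEOREM 3

*Proof of (a).* By Hoeffding's inequality, $|S|_\infty\le\delta$ with probability tending to 1. Equation (2.3) is linear on its domain, so $\hat\theta=S=\sum X_i\varepsilon_i$ on this event. The residuals lie in $[-2,2]$, and in the same way $\theta^*=S^*$ with probability tending to 1.

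The quadratic form $\|S\|^2$ has mean $vp$ and variance at most $Cp$. Since $\sum\hat\varepsilon_i^2=\sum\varepsilon_i^2-\|S\|^2$ and the mean residual is $O_P(n^{-1/2})$, we get $v^*=v(1-p/n)+O_P(n^{-1/2})$. Thus

$$\sqrt{vp}-\sqrt{v^*p}=\tfrac12\sqrt v\,\frac{p^{3/2}}n(1+o(1))+o_P(1).\tag{3.19}$$

Suppose that the bootstrap is consistent and that $p^3/n^2\ge c$ along a subsequence. Put $A=\|S\|-\sqrt{vp}$. Then $EA^2\le\operatorname{Var}\|S\|^2/(vp)\le C$ and $EA=-EA^2/(2\sqrt{vp})\to0$. The same holds conditionally for $A^*=\|S^*\|-\sqrt{v^*p}$.

Consistency provides couplings in which $A-A^*+\sqrt{vp}-\sqrt{v^*p}\to0$ in probability. By uniform integrability, $\sqrt{vp}-\sqrt{v^*p}\to0$. This contradicts (3.19).

*Proof of (b).* Take

$$\psi(x)=\tanh x+c_1e^{-x^2/2}\sum_{l\ge1}l^{-2}8^{-l}\sin(2^lx).$$

This function is odd and bounded, with three bounded derivatives. For small $c_1>0$ it satisfies $\frac12\cosh^{-2}x\le\psi'(x)\le2$.

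Let $\omega=2^k$ be the smallest power of 2 with $\omega^2\ge4(m+1)L$. Let $G^\pm$ have the densities $\varphi(x)(1\pm\frac12\sin\omega x)$, where $\varphi$ is the density of a standard normal variable $N$. For $\alpha>0$,

$$Ee^{-N^2/2}\sin(\alpha N)\sin(\omega N)=2^{-3/2}\big\{e^{-(\alpha-\omega)^2/4}-e^{-(\alpha+\omega)^2/4}\big\}\ge0 .$$

Also $E\tanh(N)\sin(\omega N)=O(\omega^{-4})$, by integration by parts. Keeping the term $l=k$ gives $\int\psi\,dG^+\ge ck^{-2}\omega^{-3}$. This integral tends to 0 by the Riemann–Lebesgue lemma. So the solution $t$ of $\int\psi(x-t)\,dG^+(x)=0$ satisfies

$$t\to0,\qquad nt^2\ge\frac{cn}{m^3L^7}\to\infty.\tag{3.20}$$

Let $F^\pm$ be $G^\pm$ shifted by $\mp t$. These distributions are mirror images of each other, and $\int\psi\,dF^\pm=0$. Both dominate a fixed multiple of the uniform distribution on $[-1,1]$. Hence (2.1) and (2.4) hold with $\nu=0$ and fixed constants.

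We next show that the two models cannot be distinguished. Give the cell locations the prior $\beta_j=\mu_j\pm t$, with i.i.d. standard normal $\mu_j$. The observations $y\in\mathbb R^m$ of one cell then have densities

$$f^+(y)=f^0(y)E^0\{\Pi_y(\omega\mu)\mid y\},\qquad f^-(y)=f^0(y)E^0\{\Pi_y(\omega\mu+\pi)\mid y\}.$$

Here $f^0$ and $E^0$ refer to the model $y_i=\mu+N_i$ with independent standard normal variables, and

$$\Pi_y(x)=\prod_{i\le m}\{1+\tfrac12\sin(\omega y_i-x)\}$$

is positive and $2\pi$-periodic. Given $y$, $\mu$ is normal with variance $1/(m+1)$. The Fourier series of the wrapped normal distribution shows that $\omega\mu$ modulo $2\pi$ has conditional density $(2\pi)^{-1}(1+O(n^{-2}))$. Hence $f^+/f^-=1+O(n^{-2})$ uniformly. The two marginal distributions of the whole sample therefore have total variation distance $O(p/n^2)\to0$.

Finally we show that $P_{F^+}$ and $P_{F^-}$ are far apart. Since $\psi$ is strictly increasing, each cell has a unique global solution $\hat\beta_j$. Hoeffding's inequality gives

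$$\Pr(\sqrt m\,|\hat\beta_j-\beta_j|>x)\le2e^{-cx^2}\qquad\text{for }0<x\le\delta\sqrt m .$$

As $m/L\to\infty$, the global solutions agree with those of (2.3) with probability tending to 1. The cellwise solutions of (2.3) are i.i.d. with bounded variance. By symmetry, the contrast $R=p^{-1/2}\sum_j\hat\theta_j$ therefore equals $\pm b_n+O_P(1)$ under $F^\pm$, for some numbers $b_n$.

The means of $G^\pm$ are $\pm\frac12\omega e^{-\omega^2/2}=O(n^{-1/2})$. So the statistic

$$\sqrt n\Big(\frac1p\sum_j\hat\beta_j-\frac1n\sum_iY_i\Big)$$

equals $\pm(b_n+\sqrt n\,t)+O_P(1)$, whatever $\beta$ is. Its distributions in the two models merge in total variation, so $b_n+\sqrt n\,t$ is bounded. By (3.20), $|b_n|\to\infty$.

Since $R$ is a 1-Lipschitz function of $\hat\theta$, it follows that $d_2(P_{F^+},P_{F^-})\to1$. For large $n$ no distribution is within $1/3$ of both. The two error probabilities, averaged over the priors, therefore sum to at least $1-o(1)$. □
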